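# Sharp Locality Bounds for Harmonic-Covariance Forces in Planar Robot Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents in the plane whose sensing disks form a Čech complex. Their mutual distances exceed a fixed positive hard distance, which is smaller than the sensing diameter. The harmonic-covariance force of Liu and Bhattacharya is defined through the harmonic projector of this complex, so it depends on the whole swarm. We determine how accurately this force, before capping, can be computed when each agent sees only $d$ hops. For $4\le d\le N/20$, and up to constants depending on the model parameters, the minimax error is $1/(\log d+d^2/N)$ at the worst agent and $1/d$ in root mean square. We also find its order in every $\ell^p$ norm. One polynomial of the Hodge Laplacian, independent of $N$, attains all these rates without any spectral-gap assumption. The lower bounds hold for arbitrary randomized rules. In three dimensions, or without the hard distance, the worst-agent error over swarms of all sizes does not tend to zero with $d$.

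## I. Introduction

A feedback law for a swarm scales well if each robot can evaluate it from a neighborhood whose size does not grow with the swarm. Coverage holes seem to resist this. They are homology classes of the Čech complex of the sensing disks [2], and one distant robot can decide whether a loop is closed. Liu and Bhattacharya [1] recently proposed a hole-closing force built from the harmonic projector of that complex. They distribute its evaluation by replacing the projector with a fixed-degree polynomial of a Hodge Laplacian. Their filter is tuned to a spectral interval that grows with $N$, and they do not bound its distance from the projector. This raises a question: *how far must an agent see in order to know its ideal force?*

Related work computes harmonic forms by Laplacian flows [3], [4], [5] or polynomial filters [6], at rates governed by the smallest positive eigenvalue. Local estimators of effective resistance [7] and depth bounds for power-flow networks [8] rely on similar spectral data, and query lower bounds are known when expansion fails [9]. In a planar swarm this eigenvalue can be of order $N^{-2}$.

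The closest results without a spectral gap are averaged or qualitative. Lück's determinant argument [10], which Elek used to test Betti numbers [11], gives error $O(1/\log d)$ on any bounded-degree complex, but only in the mean over edges. For graphs, the eigenvalue bounds in [12] improve this mean to $O(1/d)$. Free and wired currents agree on recurrent graphs [13, Ch. 9], which gives locality at a single edge of a complex without triangles. To our knowledge, no size-independent bound at an individual edge of a planar Čech complex was known.

For planar swarms that respect a hard distance, we prove the following.

- An explicit $d$-hop filter computes the uncapped ideal force with error $O(1/\log d)$ at **every** agent and $O(1/d)$ in root mean square, uniformly in $N$ (Theorem 8). A root-mean-square bound also covers the smooth weights and random probes of [1] (Proposition 9).
- For $4\le d\le N/20$, this filter has the optimal order among all $d$-hop rules, simultaneously in every $\ell^p$ norm (Theorem 10). For swarms of all sizes, accuracy $\varepsilon\to0$ therefore takes $\Theta(1/\varepsilon)$ hops in root mean square and $e^{\Theta(1/\varepsilon)}$ hops at the worst agent.
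- The worst-agent guarantee fails if either planarity or the hard distance is dropped (Proposition 11).

Section II fixes the model and Section III introduces the filter. Section IV proves the upper bounds, and Section V builds the swarms that match them. Appendix A contains two constructions, and Appendix B contains the remaining proofs.

## II. Problem Formulation and Sensing Model

### A. The Čech complex and the ideal force

We use the model of [1], scaled so that the open sensing disks have diameter $1$. Fix a hard distance $0<a<1$. A configuration $q=(q_1,\dots,q_N)$ of points in $\mathbb R^2$ is *safe* if $\|q_i-q_j\|>a$ for $i\ne j$. The complex $\mathcal C(q)$ has an edge or a triangle for each pair or triple of disks with a common point. By an area count, its vertex degrees are at most $\Delta=\lceil(1+2/a)^2\rceil$.

Let $B_1,B_2$ be the boundary matrices of $\mathcal C(q)$, and put
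$$
L_0=B_1B_1^\top,\qquad L_1=B_1^\top B_1+B_2B_2^\top .
$$
Let $P$ be the orthogonal projector onto $\ker L_1$, and let $\delta_e$ be the unit vector of an edge $e$.

The model gives each edge a weight $a_e\in(0,1]$ that depends only on its length, and each triangle a weight $b_f\in(0,1]$. These weights equal one outside thin bands next to the thresholds at which the simplices disappear. We call a simplex *transitional* if its weight is below one. The regularized Laplacian is $L_w=D_1^\top D_1+D_2D_2^\top$, where
$$
D_1=B_1\operatorname{diag}(a_e),\qquad D_2[e,f]=B_2[e,f]\,b_f\,a_e\prod_{e'\subset f,\ e'\ne e}a_{e'}^2 .
$$
These matrices satisfy $D_1D_2=0$. We omit absent edges, since they do not affect the forces.

For $e=\{i,j\}$ with $i<j$, let $\xi_e=q_j-q_i$ and $\hat t_e=\xi_e/\|\xi_e\|$. Fix $\lambda_R,\kappa>0$. The lift matrix $R_i$ has zero columns for $e\not\ni i$, and otherwise
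$$
(R_i)_{:,e}=a_eG_i^{-1}\xi_e/\|\xi_e\|^2,\qquad G_i=\lambda_RI+\sum_{e\ni i}a_e^2\,\hat t_e\hat t_e^\top .
$$
For a symmetric matrix $Q$ indexed by edges, define
$$
F_i(Q)=\frac\kappa2\sum_{e=\{i,j\}}a_e\Big[\hat t_e^\top\big(R_iQR_i^\top+R_jQR_j^\top\big)\hat t_e\Big](q_j-q_i).\tag{1}
$$
The *ideal force* is $F(P)$, which [1] calls the raw force. It is then capped in [1] by one common factor, computed separately from a global maximum. We study the force before this step.

Throughout, $C$ and $c$ are positive constants that depend only on $a,\lambda_R,\kappa$ and the weight profile. They never depend on $N,d,p$ or $q$.

Let $E_i$ be the set of edges incident to $i$ or to a neighbor of $i$. Each $E_i$ has at most $C$ elements, and each edge lies in at most $C$ of these sets. Since $\|R_i\|\le\sqrt\Delta/(a\lambda_R)$,
$$
\|F_i(Q)\|\le C\sum_{e,e'\in E_i}|Q_{ee'}|,\qquad\text{and}\qquad \|F_i(Q)\|\le C\sum_{e\in E_i}Q_{ee}\ \text{ if }Q\succeq0.\tag{2}
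$$

### B. Local rules and their error

A *$d$-local rule* assigns to each agent $i$ a vector $\widehat F_i$. This vector may depend on $N$, on a random seed shared by all agents, and on the labels and positions of the agents within $d$ hops of $i$. The definition includes every $d$-round protocol on the sensing graph, with unlimited computation and message size.

For $X=(X_1,\dots,X_N)$, put $[X]_p=(N^{-1}\sum_i\|X_i\|^p)^{1/p}$ and $[X]_\infty=\max_i\|X_i\|$. The minimax error is
$$
\mathcal E_p(N,d)=\inf_{d\text{-local }\widehat F}\ \sup_{q\text{ safe}}\ \mathbb E\,[\widehat F-F(P)]_p .
$$
We will compare it with
$$
\Phi_p(N,d)=\begin{cases}d^{-1},&1\le p\le2,\\[2pt] d^{-2/p}\big(\log d+d^2/N\big)^{-(1-2/p)},&2\le p\le\infty.\end{cases}\tag{3}
$$

## III. Filter Design

The two summands of $L_1$ have orthogonal ranges, and their absolute row sums are at most $2\Delta$ and $3\Delta$. The same holds for $L_w$. Both spectra therefore lie in $[0,3\Delta]$, whatever the size of the swarm.

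Let $d\ge4$, $n=d-1$ and $B=6\Delta$. Write $\lambda=B\sin^2\vartheta$ with $0\le\vartheta\le\pi/4$. We use the normalized Fejér kernel
$$
\varphi_d(\lambda)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2=\frac1n+\frac2{n^2}\sum_{j=1}^{n-1}(n-j)\,T_j\Big(1-\frac{2\lambda}B\Big),\tag{4}
$$
where $T_j$ is the Chebyshev polynomial. This polynomial has degree $d-2$, and the Chebyshev recurrence used in [1] evaluates it. Our rule is
$$
\widehat F=F(H^2),\qquad H=\varphi_d(L_1).\tag{5}
$$
Agent $i$ needs only the vectors $H\delta_e$ for $e\in E_i$. These edges lie within two hops of $i$, and each application of $L_1$ uses one more hop. Hence (5) is $d$-local.

**Lemma 1.** *Let $x=(1+d^2\lambda)^{-1}$ for $\lambda\in[0,3\Delta]$. Then $\varphi_d(0)=1$, $0\le\varphi_d\le1$ and $\varphi_d^2\le Cx$. Moreover, $\varphi_d^2$ is $C$-Lipschitz as a function of $x$.*

The lemma lets us analyze a resolvent in place of the polynomial. It is proved in Appendix B, as are the later lemmas.

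## IV. Upper Bounds on the Force Error

Two questions must be answered about the rule (5):

1. How large can the error be at one edge?
2. How many edges can have a large error at once?

Section IV-C answers the first and Section IV-D the second.

### A. Outline and conventions

For $\tau\ge16$, define the *residual* of an edge by
$$
g_e=\big((I+\tau L_1)^{-1}-P\big)_{ee}.
$$
Let $D$ be either $B_1^\top$ or $B_2$, and let $z$ be the orthogonal projection of $\delta_e$ onto $\operatorname{im}D$. The Hodge decomposition gives $g_e=g_e^-+g_e^+$. The two terms are the values, for $D=B_1^\top$ and $D=B_2$ respectively, of
$$
z^\top(I+\tau DD^\top)^{-1}z=\min_{y'}\ \|z-Dy'\|^2+\tau^{-1}\|y'\|^2.\tag{6}
$$
We first show that $z=Dy$ for a bounded potential $y$. Cutting off $y$ then gives a good competitor in (6).

The residuals depend only on the abstract complex, so we may assume that no three agents are collinear and no four are cocircular. Indeed, a slight dilation keeps $q$ safe, preserves $\mathcal C(q)$, and moves every absent simplex strictly past its threshold. A small perturbation then preserves both safety and the complex.

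The *base point* $x_\sigma$ of a simplex is the position of its lowest-labeled vertex. By safety, a disk of radius $r\ge1$ contains the base points of at most $Cr^2$ simplices. A matrix indexed by simplices is *short-range* if its entries are bounded by $C$ and vanish when the base points are more than $C$ apart.

### B. Bounded potentials

For $D=B_1^\top$, boundedness is the electrical maximum principle. That argument is unavailable for $D=B_2$, because Čech triangles overlap and an edge may belong to many of them. We instead compare the complex with one that is embedded in the plane.

**Proposition 2.** *Let $q$ be safe and in general position. There are a subcomplex $\mathcal A\subset\mathcal C(q)$, embedded in the plane with straight edges, and short-range matrices $M,S$ such that*
$$
I=M+B_2S.
$$
*The columns of $M$ are supported on $\mathcal A$. For each $z\in\operatorname{im}B_2$, there is a unique 2-chain $w$ on $\mathcal A$ with $Mz=B_2w$.*

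Appendix A-A gives the construction. It follows that
$$
z=B_2(w+Sz).\tag{7}
$$
Orient the triangles of $\mathcal A$ counterclockwise, and call a point *regular* if it lies on no vertex or edge of $\mathcal A$. We regard $w$ as a function on regular points that is zero outside the triangles. Its jump across an edge $e$ is $\pm(Mz)_e$. A generic segment of bounded length crosses at most $C$ edges. Hence regular points with $\|x-x'\|\le2$ satisfy
$$
|w(x)-w(x')|\le C\max\{|z_e|:\|x_e-x\|\le C\},\tag{8}
$$
where an empty maximum is zero.

**Lemma 3.** *Let $q$ be safe, let $D\in\{B_1^\top,B_2\}$, and let $z$ be the projection of some $\delta_e$ onto $\operatorname{im}D$. Then $z=Dy$ for a vector $y$ with $\|y\|_\infty\le C$.*

### C. The residual at a single edge

**Proposition 4.** *For every safe $q$, every edge $e$ and every $\tau\ge16$,*
$$
g_e\le\frac{C}{\log\tau+\tau/N}.
$$

*Proof.* Take either choice of $D$, and take $y$ from Lemma 3. Choosing $y'=y$ bounds (6) by $CN/\tau$.

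For a second bound, set $r=\tau^{1/4}\ge2$ and use the classical logarithmic cutoff
$$
\chi_\sigma=\min\{1,\ \log_+\|x_\sigma-x_e\|/\log r\}.
$$
Choose $y'=(1-\chi)y$, with products taken entrywise. Then $\|y'\|^2\le Cr^2$ and $z-Dy'=D(\chi y)$. With the short-range matrix $J=D^\top D$, direct expansion gives
$$
\|D(\chi y)\|^2=\langle z,D(\chi^2y)\rangle-\frac12\sum_{\sigma,\sigma'}J_{\sigma\sigma'}\,y_\sigma y_{\sigma'}(\chi_\sigma-\chi_{\sigma'})^2 .
$$
Since $z$ is the projection of $\delta_e$, the first term equals $(D(\chi^2y))_e$. This is zero, because $\chi$ vanishes on the endpoints of $e$ and on the triangles containing $e$.

If $J_{\sigma\sigma'}\ne0$, then
$$
|\chi_\sigma-\chi_{\sigma'}|\le\frac{C}{(1+\|x_\sigma-x_e\|)\log r},
$$
and the difference vanishes when $\|x_\sigma-x_e\|>r+C$. Each of the $O(\log r)$ dyadic annuli about $x_e$ thus contributes at most $C/\log^2r$ to the sum. So (6) is at most
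$$
C/\log r+Cr^2/\tau\le C/\log\tau.
$$
The smaller of the two bounds gives the claim. ∎

### D. The residual in mean square

Counting eigenvalues controls $\sum_eg_e$. The sharp rate needs control of $\sum_eg_e^2$. For the gradient part, we obtain it from an inequality that does not use planarity.

**Lemma 5.** *On any finite graph with degrees at most $\Delta$, let $\Gamma=(L_0+\mu I)^{-1}$ with $0<\mu\le1$. Let $\nabla_e\Gamma_i$ be the difference of the $i$-th column of $\Gamma$ across the edge $e$. For all vertices $i,j$,*
$$
\sum_e(\nabla_e\Gamma_i)^2(\nabla_e\Gamma_j)^2\le2(\Delta+1)\,\Gamma_{ij}.
$$

For the triangle part, we show that the small eigenvalues are as sparse as those of a planar Dirichlet problem.

**Lemma 6.** *For every safe $q$, the $k$-th smallest positive eigenvalue of $B_2B_2^\top$ is at least $ck/N$.*

**Proposition 7.** *For every safe $q$ and every $\tau\ge16$, we have $\sum_eg_e^2\le CN/\tau$.*

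*Proof.* Put $v_e(\mu)=\sum_i(\nabla_e\Gamma_i)^2=\|(L_0+\mu I)^{-1}B_1\delta_e\|^2$. For $\lambda>0$,
$$
\int_0^{1/\tau}\frac{\lambda}{(\lambda+\mu)^2}\,d\mu=\frac1{1+\tau\lambda}.
$$
The singular value decomposition of $B_1$ therefore gives $g_e^-=\int_0^{1/\tau}v_e(\mu)\,d\mu$. Every row of $\Gamma$ sums to $1/\mu$, so summing Lemma 5 over $i,j$ yields
$$
\sum_ev_e(\mu)^2\le2(\Delta+1)N/\mu .
$$
By Minkowski's inequality,
$$
\|g^-\|_2\le\int_0^{1/\tau}\sqrt{2(\Delta+1)N/\mu}\ d\mu\le C\sqrt{N/\tau}.
$$

The complex has at most $CN$ edges, so Lemma 6 gives
$$
\sum_eg_e^+\le\sum_{1\le k\le CN}\frac1{1+c\tau k/N}\le\frac{CN\log\tau}{\tau}.
$$
By Proposition 4, $\max_eg_e^+\le C/\log\tau$. Multiplying these two bounds gives $\|g^+\|_2^2\le CN/\tau$. ∎

### E. From residuals to forces

Take $\tau=d^2$. By Lemma 1,
$$
0\preceq H^2-P\preceq C\big((I+\tau L_1)^{-1}-P\big).
$$
The map $F$ is linear, so (2) gives $\|\widehat F_i-F_i(P)\|\le C\sum_{e\in E_i}g_e$. Propositions 4 and 7 now bound the error for $p=\infty$ and $p=2$. For $p\le2$, use $[X]_p\le[X]_2$. For $p\ge2$, use $[X]_p\le[X]_2^{2/p}[X]_\infty^{1-2/p}$. We have proved the following result.

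**Theorem 8.** *For every $N$, every safe planar configuration, every $d\ge4$ and every $1\le p\le\infty$, the $d$-local rule (5) satisfies*
$$
[\widehat F-F(P)]_p\le C\,\Phi_p(N,d).
$$

Since $e^{-2\tau\lambda}\le(1+\tau\lambda)^{-1}$, the same bound holds for the heat filter $H=e^{-\tau L_1}$ with $\tau\ge16$ and $d$ replaced by $\sqrt\tau$.

The controller in [1] uses $L_w$ to make the force continuous and random probes to shorten the messages. The next result, proved in Appendix B, bounds the cost of both changes.

**Proposition 9.** *Fix $d\ge4$ and a safe configuration with $T$ transitional simplices. Let $H_w=\varphi_d(L_w)$, and let $Z$ have $K$ columns with independent $\mathcal N(0,1/K)$ entries. Then*
$$
\mathbb E\big[F(H_wZZ^\top H_w)-F(P)\big]_2\le C\Big(\frac1d+\sqrt{\frac TN}+\frac1{\sqrt K}\Big).
$$

## V. Extremal Swarms

We construct two swarms that look the same to many agents but assign them different ideal forces. Assume $4\le d\le N/20$, and let $\ell$ be an integer with
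$$
\max\{\log d,\ 20d^2/N\}\le\ell\le d.\tag{9}
$$
In particular, $\ell\ge2$. Put $m=\lceil d/\ell\rceil$.

### A. Closed and open frames

A *frame* consists of the following sites $(x,y)\in\mathbb Z^2$:

- two *pillars*, given by $\ell<|x|\le\ell+m$ and $0\le y\le2d$;
- a lower and an upper *neck*, given by $|x|\le\ell$ and $y\in\{0,2d\}$;
- one connector at $(\ell+m+1,0)$.

A frame has $2m(2d+1)+4\ell+3\le20d^2/\ell$ sites. Place $\lfloor N\ell/(20d^2)\rfloor\ge1$ frames side by side with period $2(\ell+m+1)$. Put the remaining agents in a tail that extends the row $y=0$ to the right.

Fix a spacing $h$ with $\max\{a,1/\sqrt2\}<h<1$. Then fix $\eta>0$ such that
$$
h-2\eta>a,\qquad h+2\eta<1,\qquad\sqrt2\,h-2\eta>1.
$$
Scale the lattice by $h$, and shift each lower-neck site vertically by $(-1)^x\eta$. The resulting configuration $q$ is safe and connected. Its edges join exactly the lattice neighbors, and it has no triangles.

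To obtain $q'$, move one agent of each frame from $(0,2d)$ to $(\ell+1,2d+1)$. This cuts every upper neck, and $q'$ is again safe and connected.

Call the lower-neck agents with $|x|\le\ell-2$ *marked*. Each frame has $2\ell-3\ge\ell/2$ of them, so there are at least $N\ell^2/(80d^2)$ in total. The changed sites are at distance at least $2dh-\eta>d$ from all marked agents. Every $d$-local rule therefore gives a marked agent the same output in $q$ and in $q'$.

### B. Forces at the marked agents

All edges inside a lower neck have the same length $r=(h^2+4\eta^2)^{1/2}$ and the same weight $a_*>0$. A harmonic vector $\omega$ satisfies $B_1\omega=0$, so it carries one rightward flow $\gamma$ along the whole neck. At a neck agent with $|x|\le\ell-1$, the two rightward edge vectors are $(h,\pm2\eta)$. Hence $G_i$ is diagonal and
$$
R_i\omega=\gamma\beta\,(1,0)^\top,\qquad\beta=\frac{2a_*h}{\lambda_Rr^2+2a_*^2h^2}.
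$$
Summing over an orthonormal harmonic basis gives $R_iPR_i^\top=\beta^2P_{ee}\operatorname{diag}(1,0)$, where $e$ is any edge of that neck. By (1), each marked agent satisfies
$$
\|F_i(P)\|=4\eta\kappa a_*\beta^2(h/r)^2\,P_{ee}.\tag{10}
$$

In $q'$ the edge $e$ is a bridge, so $P_{ee}=0$ and the force vanishes. In $q$, Appendix A-B constructs a circulation $\omega\in\ker B_1$ with $|\omega_e|=1$ and $\|\omega\|^2\le C\ell$. Since $e$ lies in no triangle, $P\delta_e$ is the projection of $\delta_e$ onto $\ker B_1$. Therefore
$$
P_{ee}\ge1/\|\omega\|^2\ge c/\ell.\tag{11}
$$

The two ideal forces thus differ by at least $c/\ell$ at every marked agent. By the triangle inequality, any $d$-local rule has expected error at least
$$
c\,(\ell^2/d^2)^{1/p}\,\ell^{-1}=c\,d^{-2/p}\ell^{-(1-2/p)}
$$
on one of $q,q'$. Take $\ell=d$ when $p\le2$, and take the smallest $\ell$ allowed by (9) when $p\ge2$. Together with Theorem 8, this proves the main result.

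**Theorem 10.** *Fix $0<a<1$ and the other model parameters. For all $4\le d\le N/20$ and $1\le p\le\infty$,*
$$
c\,\Phi_p(N,d)\le\mathcal E_p(N,d)\le C\,\Phi_p(N,d).
$$
*In particular,*
$$
\mathcal E_2(N,d)\asymp\frac1d,\qquad\mathcal E_\infty(N,d)\asymp\frac1{\log d+d^2/N}.
$$
*The rule (5) attains the upper bounds. The lower bounds hold even when only connected swarms are allowed.*

The restriction $d\le N/20$ omits only a constant factor in $d$. For $d\ge N-1$, each agent sees its whole component and can compute its force exactly.

### C. The role of the hypotheses

**Proposition 11.** *Suppose that either the agents lie in $\mathbb R^3$ with $0<a<1$, or they lie in $\mathbb R^2$ with $a=0$. Define the force by (1) in both cases. Then $\mathcal E_\infty(N,d)\ge c$ whenever $d\ge4$ and $N\ge Cd^2$.*

*Proof.* Use one frame with $\ell=2$ and modify its pillars.

In $\mathbb R^3$, give each pillar an $m\times m$ cross-section with $m=\lceil\sqrt d\rceil$, attached to the necks at two corners.

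For $a=0$, take $m=1$. Replace the pillar site at height $y$ by $1+\min\{y,2d-y\}$ distinct agents within distance $\eta$ of it. This creates triangles, but none contains a neck edge.

Both frames have at most $Cd^2$ agents. Appendix A-B gives a unit circulation with $\|\omega\|^2\le C$ in each. Equation (10) and the first inequality in (11) still hold. The marked agent therefore has force at least $c$ in $q$ and zero force in $q'$, and it cannot distinguish the two. ∎

## VI. Conclusion and Future Work

For safe planar swarms, the uncapped harmonic-covariance force can be computed to any fixed accuracy at every agent from a number of hops that does not depend on $N$. Theorem 10 gives the order of the best possible error, and a fixed Fejér filter attains it. In the extremal examples for the worst-agent error, the affected agents sit in a narrow neck between two wide regions.

All our estimates concern the force at a fixed configuration. They do not show that the closed loop removes holes, and Proposition 9 requires the configuration to be independent of the probes. We have not optimized the constants. Their sharp dependence on $a$, and error bounds along controlled trajectories, remain to be determined.

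## References

[1] J. Liu and S. Bhattacharya, "Distributed harmonic-covariance feedback for hole closure in planar robot swarms," arXiv:2610.12637, 2026.

[2] V. de Silva and R. Ghrist, "Coverage in sensor networks via persistent homology," *Algebr. Geom. Topol.*, vol. 7, pp. 339–358, 2007.

[3] A. Muhammad and M. Egerstedt, "Control using higher order Laplacians in network topologies," in *Proc. MTNS*, 2006.

[4] A. Tahbaz-Salehi and A. Jadbabaie, "Distributed coverage verification in sensor networks without location information," *IEEE Trans. Autom. Control*, vol. 55, pp. 1837–1849, 2010.

[5] H. Chintakunta and H. Krim, "Distributed computation of homology using harmonics," arXiv:1306.1158, 2013.

[6] M. Yang, E. Isufi, M. T. Schaub, and G. Leus, "Simplicial convolutional filters," *IEEE Trans. Signal Process.*, vol. 70, pp. 4633–4648, 2022.

[7] P. Peng, D. Lopatta, Y. Yoshida, and G. Goranci, "Local algorithms for estimating effective resistance," arXiv:2106.03476, 2021.

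[8] N. Ravi, "What sets the depth of a graph neural network on a power grid: topology, line weights and their arrangement," arXiv:2612.00581, 2026.

[9] D. Cai, X. Chen, and P. Peng, "Effective resistances in non-expander graphs," arXiv:2307.01218, 2023.

[10] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geom. Funct. Anal.*, vol. 4, pp. 455–481, 1994.

[11] G. Elek, "Betti numbers are testable," arXiv:0907.5302, 2009.

[12] R. Lyons and S. Oveis Gharan, "Sharp bounds on random walk eigenvalues via spectral embedding," arXiv:1211.0589, 2012.

[13] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[14] H. Edelsbrunner and J. Harer, *Computational Topology: An Introduction*. AMS, 2010.

[15] D. A. Levin and Y. Peres, "Pólya's theorem on random walks via Pólya's urn," *Amer. Math. Monthly*, vol. 117, pp. 220–231, 2010.

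[16] J. Moser, "On Harnack's theorem for elliptic differential equations," *Comm. Pure Appl. Math.*, vol. 14, pp. 577–591, 1961.

[17] P. Li and S.-T. Yau, "On the Schrödinger equation and the eigenvalue problem," *Comm. Math. Phys.*, vol. 88, pp. 309–318, 1983.

## Appendix A. Constructions

### A. Construction of $\mathcal A$, $M$ and $S$

Let $U_j$ be the sensing disk of agent $j$ and $V_j$ its closed Voronoi cell. Take $\mathcal A$ to be the alpha complex, which is the nerve of the sets $U_j\cap V_j$. We use two standard facts [14, Ch. III]:

- In general position, $\mathcal A$ is a subcomplex of both $\mathcal C(q)$ and the Delaunay triangulation.
- The nerve of finitely many closed convex sets is homotopy equivalent to their union.

The convex hull $|\sigma|$ of a simplex of $\mathcal C(q)$ is covered by the disks of its vertices. To see this, let $x'$ lie in all these disks, and let $x=\sum t_iq_i$ be a convex combination of the vertices. Then
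$$
\sum t_i\|q_i-x\|^2\le\sum t_i\|q_i-x'\|^2<1/4 .
$$
A covered point lies in the disk of each of its nearest agents, so $V_j\cap|\sigma|\subset U_j$ for every $j$. The nerve $\mathcal A_\sigma$ of the sets $V_j\cap|\sigma|$ is therefore a contractible subcomplex of $\mathcal A$. It contains the vertices of $\sigma$, and $\mathcal A_e\subset\mathcal A_f$ whenever $e\subset f$.

For an oriented edge $e=(i,j)$, let $M\delta_e$ be a simple path from $i$ to $j$ in $\mathcal A_e$. Then $\delta_e-M\delta_e$ is either zero or a simple cycle in the intersection graph of the intervals $U_k\cap|e|$. Interval graphs are chordal, so chords divide this cycle into triangles. Three pairwise intersecting intervals share a point, so these triangles belong to $\mathcal C(q)$.

Let $S\delta_e$ be their sum, oriented so that $B_2S\delta_e=\delta_e-M\delta_e$. The entries of $M$ and $S$ lie in $\{0,\pm1\}$, and all vertices involved are within distance $1/2$ of $|e|$. Both matrices are thus short-range.

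For a triangle $f$, the chain $MB_2\delta_f$ is a cycle in the contractible complex $\mathcal A_f$. It therefore bounds in $\mathcal A$, and $w$ exists by linearity. It is unique because a complex embedded in the plane has no nonzero 2-cycle. This proves Proposition 2.

### B. Construction of the circulation

Send a unit flow along the lower neck, up the right pillar, back along the upper neck, and down the left pillar. The necks and their attaching edges contribute $4\ell+4$ to $\|\omega\|^2$.

Inside a pillar we use the Pólya-urn flow [15]. Measure coordinates $(i,j)$ from the entry corner. At a site with $i+j=k<m-1$, send the fraction $(i+1)/(k+2)$ of the incoming flow to $(i+1,j)$ and the rest to $(i,j+1)$. By induction, each site of the $k$-th diagonal receives $1/(k+1)$. The edges leaving that diagonal carry total flow one, so they contribute at most $1/(k+1)$.

From the diagonal $k=m-1$, send $1/m$ up each column. Collect the flow at the exit corner by the mirror image of the spreading stage. The two stages do not overlap, since $m\le d$. Thus
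$$
\|\omega\|^2\le4\ell+4+4(1+\log m)+4d/m\le C\ell,
$$
because $\log m\le\log d\le\ell$ and $d/m\le\ell$.

In $\mathbb R^3$, send the fraction $(i_s+1)/(k+3)$ in coordinate direction $s$ from a site with $i_1+i_2+i_3=k$. The flow is then uniform on the $\binom{k+2}2$ sites of each level. With $m=\lceil\sqrt d\rceil$, a pillar contributes at most
$$
2\sum_{k\ge0}\binom{k+2}2^{-1}+2d\binom{m+1}2^{-1}\le C .
$$
For $a=0$, divide the flow equally among the edges between consecutive clusters. A pillar then contributes at most $2\sum_{k\ge1}1/(k(k+1))=2$.

## Appendix B. Proofs

*Proof of Lemma 1.* Let $k(\vartheta)=\sin n\vartheta/(n\sin\vartheta)$, so that $\varphi_d^2=k^4$. The function $k$ is the average of $\cos((n-1-2j)\vartheta)$ over $0\le j<n$. Hence $k(0)=1$, $|k|\le1$ and $|k'|\le n^2\vartheta$. The quotient formula also gives $|k|\le C/(n\vartheta)$ and $|k'|\le C/\vartheta$.

On $[0,\pi/4]$ we have $\lambda\asymp\vartheta^2$ and $\partial\lambda/\partial\vartheta\asymp\vartheta$. It follows that $k^4\le Cx$ and
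$$
\Big|\frac{\partial(k^4)}{\partial\lambda}\Big|\le\frac{C|k|^3|k'|}{\vartheta}\le Cn^2\min\{1,(n\vartheta)^{-5}\}\le Cd^2x^2 .
$$
Since $|\partial x/\partial\lambda|=d^2x^2$, the Lipschitz bound follows. ∎

*Proof of Lemma 3.* Write $e_0$ for the given edge, and note that $\|z\|_\infty\le\|z\|\le1$.

Suppose first that $z=B_1^\top y$. Then $L_0y=B_1\delta_{e_0}$, so $y$ is harmonic away from the endpoints of $e_0$. Its values at these endpoints differ by $|z_{e_0}|\le1$. Normalize $y$ to vanish at one endpoint and on all other components. The maximum principle gives $\|y\|_\infty\le1$.

Now let $D=B_2$. By (7), it suffices to bound $w$, and we may assume $w\not\equiv0$. We use Moser's reciprocal test function [16], at a level chosen to make the discrete chain-rule error small. For $t>\max w\ge0$, define
$$
\theta(t)=\max\Big\{\frac{|w(x)-w(x')|}{t-w(x)}:\ x,x'\text{ regular},\ \|x-x'\|\le1\Big\}.
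$$
Since $w$ takes finitely many values, $\theta$ is continuous, and it tends to zero as $t\to\infty$. Since $w$ is not constant, some admissible pair has $w(x)=\max w>w(x')$. Thus $\theta(t)\to\infty$ as $t\downarrow\max w$.

Let $\theta_0\in(0,1)$ be a constant to be fixed below. Choose $t$ with $\theta(t)=\theta_0$, and put $u=t-w>0$. Chaining steps of length at most one gives
$$
|u(x')/u(x)-1|\le C(R)\,\theta_0\qquad\text{for }\|x-x'\|\le R,\tag{12}
$$
where $C(R)$ does not depend on $\theta_0$. For each edge $e$, fix a regular point within distance $1$ of $x_e$. Let $u_e$ and $w_e$ be the values there, and put $\rho_e=u_e^{-2}$.

The function $1/u-1/t$ vanishes outside the triangles of $\mathcal A$, so it is a 2-chain on $\mathcal A$. On an edge $e$ of $\mathcal A$ its boundary equals $(Mz)_e/(u^+u^-)$, where $u^\pm$ are the values of $u$ on the two sides of $e$. On all other edges, both this boundary and $Mz$ vanish. Define the test chain
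$$
y'=(1/u-1/t)+S(\rho z).
$$
By (12), we may replace $1/(u^+u^-)$ and each nearby $\rho_{e'}$ by $\rho_e$, with relative error at most $C\theta_0$. Since $M+B_2S=I$, this gives
$$
(B_2y')_e=\rho_ez_e+\epsilon_e,\qquad|\epsilon_e|\le C\theta_0\sum_{e':\,\|x_{e'}-x_e\|\le C}\sqrt{\rho_e\rho_{e'}}\,|z_{e'}|.
$$
Cauchy–Schwarz yields $|\langle z,\epsilon\rangle|\le C\theta_0\sum_e\rho_ez_e^2$. Fix $\theta_0$ so that this coefficient is at most $1/2$. As $z$ is the projection of $\delta_{e_0}$ onto $\operatorname{im}B_2$,
$$
\frac12\sum_e\rho_ez_e^2\le\langle z,B_2y'\rangle=(B_2y')_{e_0}\le C\rho_{e_0}.
$$
Thus $|z_e|/u_e\le C/u_{e_0}$ for every $e$. Applying (8) and (12) to a pair that attains $\theta(t)$, we get
$$
\theta_0\le C\max_e|z_e|/u_e\le C/u_{e_0}.
$$
Hence $\max w-w_{e_0}<u_{e_0}\le C$. The same argument for $-z$ and $-\delta_{e_0}$ gives $w_{e_0}-\min w\le C$. Since $w$ vanishes far from the swarm, $\|w\|_\infty\le C$. ∎

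*Proof of Lemma 5.* The matrix $\Gamma$ is symmetric and entrywise nonnegative. We use three standard properties.

First, sum the equation $(L_0+\mu I)\Gamma_i=\delta_i$ over the set $\{\Gamma_i>t\}$, where $t\ge0$. This gives
$$
\sum_{e\text{ leaving }\{\Gamma_i>t\}}|\nabla_e\Gamma_i|\le1.\tag{13}
$$
In particular, $|\nabla_e\Gamma_i|\le1$ for every edge.

Second, the same equation at a vertex $k$ shows that $\Gamma_{il}\le(\Delta+1)\Gamma_{ik}$ for every neighbor $l$ of $k$.

Third,
$$
\Gamma_{ij}\ge\Gamma_{ik}\Gamma_{kj}/\Gamma_{kk}.\tag{14}
$$
Indeed, as a function of $i$, the difference of the two sides vanishes at $k$, and its image under $L_0+\mu I$ is nonnegative away from $k$. The minimum principle gives (14).

If $\Gamma_{ij}=0$, then $i$ and $j$ lie in different components and the lemma is trivial. Otherwise put $A=(\Delta+1)\Gamma_{ij}$. Label the endpoints $k,l$ of an edge $e$ so that $\Gamma_{kj}\ge\Gamma_{lj}$. By (14) with $i$ replaced by $l$,
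$$
|\nabla_e\Gamma_j|\le\frac{\Gamma_{kj}}{\Gamma_{kk}}(\Gamma_{kk}-\Gamma_{lk})\le\frac{\Gamma_{kj}}{\Gamma_{kk}}.
$$
A second use of (14) gives $\Gamma_{ik}|\nabla_e\Gamma_j|\le\Gamma_{ij}$. By the second property, $\max\{\Gamma_{ik},\Gamma_{il}\}\,|\nabla_e\Gamma_j|\le A$.

Let $I_e$ be the open interval between $\Gamma_{ik}$ and $\Gamma_{il}$. Its length is $|\nabla_e\Gamma_i|$, and we have shown that $|\nabla_e\Gamma_j|\le\min\{1,A/t\}$ for all $t\in I_e$. Therefore, by (13),
$$
\sum_e(\nabla_e\Gamma_i)^2(\nabla_e\Gamma_j)^2\le\sum_e|\nabla_e\Gamma_i|\int_{I_e}\min\{1,A/t\}^2\,dt\le\int_0^\infty\min\{1,A/t\}^2\,dt=2A.\qquad∎
$$

*Proof of Lemma 6.* Let $\lambda$ be the $k$-th positive eigenvalue, and let $W\subset\operatorname{im}B_2$ be spanned by the first $k$ corresponding eigenvectors. Since $k\le CN$, we may assume that $\lambda$ is below a small constant.

Choose a translate of $\mathbb Z^2$ consisting of regular points. For $z\in W$, let $v$ be the restriction of $w$ to this lattice. The map $z\mapsto v$ is linear. Each $v$ is supported in the set $\Omega$ of lattice points within distance $1$ of an agent, and $|\Omega|\le9N$.

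Apply (8) to neighboring lattice points. Apply it also to a point of each triangle and a nearest lattice point. Summing squares gives
$$
\|\nabla v\|^2\le C\|z\|^2,\qquad\|w\|^2\le C\|v\|^2+C\|z\|^2,
$$
where $\nabla$ is the lattice gradient and $\|w\|$ is the norm of $w$ as a 2-chain. For $z\in W$, every solution of $B_2y=z$ satisfies $\|z\|^2\le\lambda\|y\|^2$. By (7),
$$
\|z\|^2\le C\lambda\big(\|v\|^2+\|z\|^2\big).
$$
For small $\lambda$ this gives $\|z\|^2\le C\lambda\|v\|^2$. Hence $z\mapsto v$ is injective, and $\|\nabla v\|^2\le C\lambda\|v\|^2$ on its image.

We finish with the Fourier argument of Li and Yau [17]. Let $v_1,\dots,v_k$ be an orthonormal basis of the image, with Fourier transforms $\hat v_j(\zeta)$ on $[-\pi,\pi]^2$. By Plancherel's theorem and Markov's inequality, at least half the mass of each $|\hat v_j|^2$ lies in $\{\|\zeta\|^2\le C\lambda\}$. Bessel's inequality gives $\sum_j|\hat v_j(\zeta)|^2\le|\Omega|$. Integrating over this set yields $k/2\le C\lambda N$. ∎

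*Proof of Proposition 9.* Split the matrix error as
$$
H_wZZ^\top H_w-P=(H^2-P)+(H_w^2-H^2)+(H_wZZ^\top H_w-H_w^2).
$$
By Theorem 8, the first term contributes at most $C/d$.

The matrices $D_1,D_2$ differ from $B_1,B_2$ in at most $CT$ columns, so $L_w-L_1$ has rank at most $CT$. Put $X=(I+d^2L_1)^{-1}$ and $Y=(I+d^2L_w)^{-1}$. Their difference has the same rank as $L_w-L_1$ and has operator norm at most one. Hence $\|X-Y\|_F^2\le CT$.

If $(x_j,u_j)$ and $(y_k,v_k)$ are orthonormal eigenpairs of $X$ and $Y$, then for any function $\psi$,
$$
\|\psi(X)-\psi(Y)\|_F^2=\sum_{j,k}\big(\psi(x_j)-\psi(y_k)\big)^2\langle u_j,v_k\rangle^2 .
$$
The Lipschitz bound of Lemma 1 thus gives $\|H_w^2-H^2\|_F^2\le CT$. By (2), $[F(Q)]_2\le C\|Q\|_F/\sqrt N$, so the second term contributes at most $C\sqrt{T/N}$.

Since $\|H_w\|\le1$, each entry of the third term has mean zero and variance at most $2/K$. By (2) and Jensen's inequality, its expected contribution is at most $C/\sqrt K$. ∎
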